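# A short proof of local asymptotic optimality for tests in ARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lounis (2012) established local asymptotic normality (LAN) for a class of ergodic ARCH-type models, and the optimality of the associated test, first at the true parameter and then at a modified estimator. We derive these results from one elementary ergodic lemma. The log-likelihood remainder and the gradient of the central sequence are both written as averages, and each is controlled by a bound on a single observation. No LAN criterion, quadratic mean differentiability, contiguity lemma or discretization is used. The assumptions are weaker than the original ones, and the expansions hold almost surely.

**Keywords and phrases:** local asymptotic normality, ergodic theorem, central sequence, modified estimator, ARCH models.

## 1 Introduction

In many time series, both the level and the variability of an observation depend on the recent past and on covariates. Let $\{(Y_i,X_i)\}$ be stationary and ergodic, with $Y_i$ real, and put $Z_i=(Y_{i-1},\dots,Y_{i-s},X_i,\dots,X_{i-q})$. The null hypothesis is

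$$(H_0):\qquad Y_i=m(\rho_0,Z_i)+\sigma(\theta_0,Z_i)\,\epsilon_i ,$$

where $m$ and $\sigma>0$ have known forms and $\Omega=(\rho_0,\theta_0)\in\mathbb R^\ell\times\mathbb R^p$. The $\epsilon_i$ are i.i.d., centred, with unit variance and density $f$. Each $\epsilon_i$ is independent of the past $\mathcal F_i=\sigma(Z_j,Y_{j-1}:j\le i)$. For given functions $G,S$ and fixed reals $h,h'$, the alternative is

$$(H_1^{(n)}):\qquad Y_i=m(\rho_0,Z_i)+\frac{h\,G(Z_i)}{\sqrt n}+\Big(\sigma(\theta_0,Z_i)+\frac{h'S(Z_i)}{\sqrt n}\Big)\epsilon_i .$$

Lounis (2012) proves LAN for this problem (his Theorem 2.1) and the optimality of a Neyman–Pearson type test (Theorem 2.2). He then shows that optimality persists when $\Omega$ is replaced by a modified estimator (Theorem 4.1). We prove all three, under the same numbers. A misprint in the power function is corrected in Remark 2.1.

There are two established routes to such results. Chebana and Laïb (2008) and Lounis (2012) follow Hwang and Basawa (2001). One proves separate limit theorems for the maximum, the sum and the sum of squares of a triangular array, checks a Lindeberg condition, and applies a LAN criterion. The other route is that of Swensen (1985) and Drost, Klaassen and Werker (1997); see also Francq and Zakoïan (2022). It asks less smoothness of $f$ than we do. However, it requires the quadratic mean differentiability of the location-scale family, its transfer to random directions, and a general expansion theorem whose proof contains similar array estimates. On both routes, the power usually comes from Le Cam's third lemma, and estimators are usually inserted through the discretization lemma of Kreiss (1987).

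It would be simpler to expand each logarithm and average, as in the classical likelihood theory (Billingsley, 1961b). That method needs an integrable bound on a fixed neighbourhood of the null hypothesis, which is not available here. If $S/\sigma$ is unbounded, the perturbed scale does not even stay positive on such a neighbourhood. We observe that the bound for one observation is needed only after a random waiting time with finite mean (Lemma 5.1). The classical method then applies, and it also handles the estimated parameter.

Lemma 5.1 is a variant of the ergodic theorem of Maker (1940) and Breiman (1957), and its proof adapts theirs. Bounding a first derivative by positivity, as in (5.2), is the argument behind Glaeser's (1963) inequality. The power bound is the Neyman–Pearson argument. Apart from basic facts on integration and weak convergence, we quote only Birkhoff's ergodic theorem and the following theorem of Billingsley (1961a): *if $(U_i)$ is a stationary ergodic martingale difference sequence with $\mathbf EU_0^2=\tau^2<\infty$, then $n^{-1/2}\sum_{i=1}^nU_i$ converges in law to $\mathcal N(0,\tau^2)$.*

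Section 2 treats a known parameter. Section 3 compares the central sequences at nearby parameters, and Section 4 treats the modified estimator. The proofs are gathered in Section 5.

## 2 The test when the parameter is known

### 2.1 Notation and assumptions

The symbols $\mathbf E$, $o_P$, $O_P$ and "a.s." refer to $(H_0)$, and $\mathbf E_n$ is the expectation under $(H_1^{(n)})$. Under $(H_0)$, the sequence $(Z_i,\epsilon_i)$ is stationary and ergodic. We write $(Y,Z,\epsilon)$ for $(Y_0,Z_0,\epsilon_0)$. **A subscript $i$ on a function of $(Z,\epsilon)$ means that it is evaluated at $(Z_i,\epsilon_i)$.** Put

$$a=\frac{h\,G(Z)}{\sigma(\theta_0,Z)},\qquad b=\frac{h'S(Z)}{\sigma(\theta_0,Z)},$$

$$F(x;u,v)=\frac1v f\Big(\frac{x-u}{v}\Big),\qquad g(t)=\frac{F(\epsilon;ta,1+tb)}{f(\epsilon)} .$$

As in Lounis (2012), the initial values and the covariates contribute no factor to the likelihood ratio, whose logarithm is

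$$\Lambda_n=\sum_{i=1}^n\log g_i(n^{-1/2}).$$

We set $g(t)=0$ when $1+tb\le0$. However the alternative is defined at such points, every nonnegative function $\psi$ of the sample satisfies

$$\mathbf E_n\psi\ \ge\ \mathbf E\big(\psi\,e^{\Lambda_n}\big).\tag{2.1}$$

We make two assumptions.

* **$(B_1)$** The density $f$ is positive and twice differentiable. There are $\varsigma\in(0,1)$ and a function $\varphi\ge0$ with $\mathbf E\varphi(\epsilon)<\infty$ such that, for $|u|,|v-1|\le\varsigma$, the second partial derivatives of $F(x;u,v)$ in $(u,v)$ are at most $\varphi(x)f(x)$ in absolute value.
* **$(B_2)$** $\mathbf E(a^2+b^2)<\infty$.

In the setting of Lounis (2012), these follow from $(A_{1.1})$, $(A_{3.1})$ and $(A_{3.2})$. The other twelve conditions in his $(A_1)$–$(A_3)$ are not assumed.

### 2.2 Local asymptotic normality

Let $M=\dot f/f$ and $N(x)=1+xM(x)$. The score and the central sequence are

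$$U=g'(0)=-aM(\epsilon)-bN(\epsilon),\qquad \mathcal V_n=\frac1{\sqrt n}\sum_{i=1}^nU_i .$$

**Theorem 2.1.** *Assume $(B_1)$ and $(B_2)$. The numbers $I_j=\mathbf E(\epsilon^jM^2(\epsilon))$, $j=0,1,2$, are finite. Under $(H_0)$,*

$$\Lambda_n-\mathcal V_n\longrightarrow-\frac{\tau^2}{2}\quad\text{a.s.},\qquad \mathcal V_n\xrightarrow{\ \mathcal D\ }\mathcal N(0,\tau^2),$$

*where*

$$\tau^2=\mathbf EU^2=I_0\,\mathbf Ea^2+(I_2-1)\,\mathbf Eb^2+2I_1\,\mathbf E(ab).\tag{2.2}$$

### 2.3 Power and optimality

Whenever we speak of tests, we suppose $\tau>0$. Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. A sequence of tests $T_n$ is *asymptotically optimal* if $\mathbf ET_n\to\alpha$ and if $\limsup(\mathbf E_n\psi_n-\mathbf E_nT_n)\le0$ for all tests $\psi_n$ with $\limsup\mathbf E\psi_n\le\alpha$.

**Theorem 2.2.** *Assume $(B_1)$ and $(B_2)$. Let $W_n=\mathcal V_n/\tau$ or, more generally, let $W_n$ be any function of the sample with $W_n=\mathcal V_n/\tau+o_P(1)$. Then $T_n=I\{W_n\ge z\}$ is asymptotically optimal, and its power tends to $1-\Phi(z-\tau)$.*

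**Remark 2.1.** Lounis (2012) prints $\tau^2$ in place of $\tau$ in the power. The limit law $\mathcal N(\tau^2,\tau^2)$ that he gives for $\mathcal V_n$ under the alternative also leads to $\tau$, since the test uses $\mathcal V_n/\tau$.

## 3 The link between the central sequences

### Notation

For $\omega=(\rho,\theta)$, put

$$\eta=\frac{Y-m(\rho,Z)}{\sigma(\theta,Z)},\qquad r=\frac{\sigma(\theta_0,Z)}{\sigma(\theta,Z)},\qquad k(x)=aM(x)+bN(x).$$

The score, the central sequence and the empirical variance at $\omega$ are

$$U(\omega)=-r\,k(\eta),\qquad \mathcal V_n(\omega)=\frac1{\sqrt n}\sum_{i=1}^nU_i(\omega),\qquad \tau_n^2(\omega)=\frac1n\sum_{i=1}^nU_i(\omega)^2 .$$

Thus $U(\Omega)=U$ and $\mathcal V_n(\Omega)=\mathcal V_n$. Writing $\partial m$ and $\partial\sigma$ for the gradients in the parameter, let

$$\gamma=\mathbf E\left[\frac{\dot k(\epsilon)}{\sigma(\theta_0,Z)}\begin{pmatrix}\partial m(\rho_0,Z)\\ \epsilon\,\partial\sigma(\theta_0,Z)\end{pmatrix}\right]\in\mathbb R^{\ell+p}.$$

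Its two blocks are the vectors $hK+h'K'$ and $hJ+h'J'$ of Lounis (2012).

### Assumption

* **$(B_3)$** The functions $M$ and $N$ have bounded second derivatives. On a ball $\mathcal B$ centred at $\Omega$, the functions $m$ and $\sigma$ are continuously differentiable in the parameter. There is $L=L(Z)$ with $\mathbf EL^2<\infty$ such that, for all $(\rho,\theta),(\rho',\theta')\in\mathcal B$,
$$\|\partial m(\rho,Z)\|+\|\partial\sigma(\theta,Z)\|\le L\,\sigma(\theta',Z).$$

This smoothness is assumed in Section 3 of Lounis (2012), and the bound follows from his $(A_{4.1})$ on a single pair of balls. His conditions $(A_{4.2})$–$(A_{4.4})$ are not needed.

**Proposition 3.1.** *Assume $(B_1)$–$(B_3)$ and let $c>0$. Almost surely, uniformly over $\|\omega-\Omega\|\le c/\sqrt n$,*

$$n^{-1/2}\nabla\mathcal V_n(\omega)\to\gamma,\qquad \tau_n(\omega)\to\tau,\tag{3.1}$$

$$\mathcal V_n(\omega)-\mathcal V_n-\sqrt n\,\gamma^\top(\omega-\Omega)\to0 .\tag{3.2}$$

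Because of the uniformity, these limits hold in probability at any random point $\omega_n=\Omega+O_P(n^{-1/2})$, discrete or not.

## 4 The optimal test with the modified estimator

Let $\hat\Omega_n=\Omega+O_P(n^{-1/2})$ be an estimator. Choose coordinates $j_n\in\{1,\dots,\ell+p\}$ such that

$$(P):\qquad d_n=\frac1{\sqrt n}\,\frac{\partial\mathcal V_n}{\partial\omega_{j_n}}(\hat\Omega_n)\ \text{ converges in probability to a nonzero constant.}$$

This covers both $(P.1)$ and $(P'.1)$ of Lounis (2012). With $(\mathbf e_j)$ the canonical basis, the modified estimator of Lounis (2011, 2012) is

$$\bar\Omega_n=\hat\Omega_n+\frac{D_n}{\sqrt n\,d_n}\,\mathbf e_{j_n},\qquad D_n=-\sqrt n\,\gamma^\top(\hat\Omega_n-\Omega).\tag{4.1}$$

Quantities that are undefined on an event of vanishing probability, such as $\{d_n=0\}$, may be given any value there.

We allow two normalizations. The original one is $\bar\tau_n=\tau(\bar\Omega_n)$, where $\tau(\cdot)$ is (2.2) viewed as a function of the parameter. As in the original proof, this function is then taken to be continuous at $\Omega$ (see the Appendix). The second is $\bar\tau_n=\tau_n(\bar\Omega_n)$, which needs no such hypothesis.

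**Theorem 4.1.** *Assume $(B_1)$–$(B_3)$ and $(P)$. Then $\bar\Omega_n=\Omega+O_P(n^{-1/2})$ and $\mathcal V_n(\bar\Omega_n)=\mathcal V_n+o_P(1)$. With either normalization, $\bar\tau_n=\tau+o_P(1)$, and the test*

$$\bar T_n=I\big\{\mathcal V_n(\bar\Omega_n)/\bar\tau_n\ge z\big\}$$

*is asymptotically optimal, with limiting power $1-\Phi(z-\tau)$.*

**Remark 4.1.** The correction $D_n$ involves $\Omega$, as Lounis (2011, Remark 4.1) notes. Theorem 4.1, here as in the original, concerns the simple hypotheses $(H_0)$ and $(H_1^{(n)})$. It does not say that the same power can be reached without information on $\Omega$. For example, if $Y_i=\rho_0+\theta_0\epsilon_i$ and $G=S=1$, the alternative is itself a member of the parametric family.

## 5 Proofs

**Lemma 5.1.** *Let $\xi_n$, $\xi$ and $\Gamma\ge0$ be functions of $(Z,\epsilon)$. Suppose that $\xi_n\to\xi$ a.s., that $\mathbf E\Gamma<\infty$, and that*

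$$|\xi_n|\le\Gamma\quad\text{whenever}\quad n\ge\Gamma .$$

*Then $n^{-1}\sum_{i=1}^n\xi_{n,i}\to\mathbf E\xi$ a.s.*

Nothing is required of $\xi_n$ when $n<\Gamma$; it may even be infinite.

### Proof of Lemma 5.1

Let $\delta_j=\sup_{n\ge\max(j,\Gamma)}|\xi_n-\xi|$. We have $|\xi|\le\Gamma$ and $\delta_j\le2\Gamma$, so $\mathbf E\delta_j\to0$ by dominated convergence.

By the ergodic theorem, the averages of the $\Gamma_i$ converge a.s. Hence $\Gamma_n/n\to0$, and so $\max_{i\le n}\Gamma_i\le n$ for all large $n$. For such $n$, provided $n\ge j$,

$$\Big|\frac1n\sum_{i=1}^n\xi_{n,i}-\frac1n\sum_{i=1}^n\xi(Z_i,\epsilon_i)\Big|\le\frac1n\sum_{i=1}^n\delta_{j,i}.$$

By the ergodic theorem again, the second average tends to $\mathbf E\xi$ and the third to $\mathbf E\delta_j$. Now let $j\to\infty$. $\square$

### Proof of Theorem 2.1

**One observation.** Put

$$t_0=\frac{\varsigma}{1+|a|+|b|},\qquad Q=(1+|a|+|b|)^2\big(\varphi(\epsilon)+\varsigma^{-2}\big).$$

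Then $Q^{-1/2}\le t_0$, and $\mathbf EQ<\infty$ because $Z$ and $\epsilon$ are independent. By $(B_1)$ we have $|g''|\le Q$ on $[-t_0,t_0]$, so

$$|g(t)-1-tU|\le\tfrac12Qt^2\qquad(|t|\le t_0).\tag{5.1}$$

We now use the two defining properties of a density. First, $g\ge0$. Taking $t=\pm Q^{-1/2}$ in (5.1) therefore gives

$$|U|\le\tfrac32\sqrt Q,\tag{5.2}$$

so $U$ is square integrable. Second, $F$ integrates to one. Hold $Z$ fixed and let $\mathbf E_\epsilon$ denote integration in $\epsilon$ alone. For $0<|t|\le t_0$ we have $\mathbf E_\epsilon g(t)=1$, that is,

$$\mathbf E_\epsilon\,\frac{g(t)-1-tU}{t^2}=-\frac{\mathbf E_\epsilon U}{t}.$$

As $t\to0$, the left side tends to the finite limit $\frac12\mathbf E_\epsilon g''(0)$, by (5.1) and dominated convergence. This forces

$$\mathbf E_\epsilon U=0,\qquad \mathbf E_\epsilon g''(0)=0.\tag{5.3}$$

**The expansion.** With $t=n^{-1/2}$, put $\xi_n=n\,(\log g(t)-tU)$. By Taylor's formula,

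$$\xi_n\to\tfrac12(\log g)''(0)=\tfrac12\big(g''(0)-U^2\big).$$

If $n\ge16Q$, then (5.1) and (5.2) give $|g(t)-1|\le2t\sqrt Q\le\frac12$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le\frac12$, it follows that $|\xi_n|\le4Q+\frac12Q$. Lemma 5.1 with $\Gamma=16Q$, together with (5.3), yields

$$\Lambda_n-\mathcal V_n=\frac1n\sum_{i=1}^n\xi_{n,i}\longrightarrow-\tfrac12\mathbf EU^2\quad\text{a.s.}$$

**The limit law.** The variable $U_i$ is $\mathcal F_{i+1}$-measurable, and $\mathbf E(U_i\mid\mathcal F_i)=0$ by (5.3). Billingsley's theorem shows that $\mathcal V_n$ converges in law to $\mathcal N(0,\mathbf EU^2)$.

Finally, the proofs of (5.2) and (5.3) also apply to the constant pairs $(a,b)=(1,0)$ and $(0,1)$. So $M(\epsilon)$ and $N(\epsilon)$ are centred and square integrable. From $\epsilon M(\epsilon)=N(\epsilon)-1$ we get $I_1=\mathbf E(M(\epsilon)N(\epsilon))$ and $I_2=\mathbf EN^2(\epsilon)+1$. Expanding $\mathbf EU^2$ gives (2.2). $\square$

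### Proof of Theorem 2.2

Let $R_n=e^{\Lambda_n}$. By Theorem 2.1, under $(H_0)$ the pair $(W_n,R_n)$ converges in law to $(W,R)$, where $W$ is standard normal and $R=e^{\tau W-\tau^2/2}$. In particular $\mathbf ET_n\to\alpha$. Put $\kappa=e^{\tau z-\tau^2/2}$. Completing the square gives

$$\mathbf E\big(R\,I\{W>z\}\big)=1-\Phi(z-\tau),\qquad \mathbf E\min(R,\kappa)=\Phi(z-\tau)+\kappa\alpha .$$

By (2.1), every test $\psi_n$ satisfies

$$1-\mathbf E_n\psi_n\ \ge\ \mathbf E\big((1-\psi_n)R_n\big)\ \ge\ \mathbf E\min(R_n,\kappa)-\kappa\,\mathbf E\psi_n .$$

The function $\min(\cdot,\kappa)$ is bounded and continuous on $[0,\infty)$. Hence $\limsup\mathbf E\psi_n\le\alpha$ implies $\limsup\mathbf E_n\psi_n\le1-\Phi(z-\tau)$.

The test $T_n$ attains this bound. Indeed, by (2.1) and the portmanteau theorem for nonnegative lower semicontinuous functions,

$$\liminf\mathbf E_nT_n\ \ge\ \liminf\mathbf E\big(R_n\,I\{W_n>z\}\big)\ \ge\ 1-\Phi(z-\tau).\qquad\square$$

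### Proof of Proposition 3.1

**One observation.** Differentiating $U(\omega)=-r\,k(\eta)$ gives the continuous function

$$\nabla U(\omega)=\frac{r}{\sigma(\theta,Z)}\begin{pmatrix}\dot k(\eta)\,\partial m(\rho,Z)\\ \big(k(\eta)+\eta\,\dot k(\eta)\big)\,\partial\sigma(\theta,Z)\end{pmatrix}.\tag{5.4}$$

Let $\mathcal B_n=\{\omega\in\mathcal B:\|\omega-\Omega\|\le c/\sqrt n\}$. By $(B_3)$ and the mean value theorem, $|r-1|$ and $|\eta-r\epsilon|$ are both at most $L\|\omega-\Omega\|$. So if $n\ge c^2L^2$, then $r\le2$ and $|\eta|\le1+2|\epsilon|$ on $\mathcal B_n$.

As $\ddot M$ and $\ddot N$ are bounded, $|k(x)|+(1+|x|)|\dot k(x)|$ is at most a constant times $(|a|+|b|)(1+x^2)$. Hence, for some constant $C$,

$$\sup_{\mathcal B_n}\|\nabla U(\omega)\|\le A:=C\,(|a|+|b|)\,L\,(1+\epsilon^2)\qquad\text{whenever }n\ge c^2L^2.\tag{5.5}$$

Independence and the Cauchy–Schwarz inequality give $\mathbf EA<\infty$. Since $\mathbf E_\epsilon k(\epsilon)=0$ by (5.3), formula (5.4) gives $\mathbf E\nabla U(\Omega)=\gamma$.

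**The averages.** Put

$$\xi_n=\sup_{\omega\in\mathcal B_n}\Big(\|\nabla U(\omega)-\nabla U(\Omega)\|+|U(\omega)-U|^2\Big),\qquad\Gamma=c^2L^2+(2+c^2)A .$$

By continuity, $\xi_n$ is measurable and tends to $0$. If $n\ge\Gamma$, then (5.5) gives $\xi_n\le2A+c^2A^2/n\le\Gamma$. By Lemma 5.1, $\bar\xi_n=n^{-1}\sum_{i=1}^n\xi_{n,i}\to0$ a.s. For $\omega\in\mathcal B_n$, the triangle inequality gives

$$n^{-1/2}\|\nabla\mathcal V_n(\omega)-\nabla\mathcal V_n(\Omega)\|\le\bar\xi_n,\qquad|\tau_n(\omega)-\tau_n(\Omega)|\le\bar\xi_n^{\,1/2}.$$

At $\omega=\Omega$, (3.1) is the ergodic theorem, so these bounds prove it uniformly. Integrating the gradient along the segment from $\Omega$ to $\omega$ gives (3.2). $\square$

### Proof of Theorem 4.1

Both $D_n$ and $1/d_n$ are $O_P(1)$, so (4.1) gives $\bar\Omega_n=\Omega+O_P(n^{-1/2})$. By (3.1) at $\hat\Omega_n$, we have $d_n-\gamma_{j_n}=o_P(1)$. By (3.2) at $\bar\Omega_n$,

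$$\mathcal V_n(\bar\Omega_n)-\mathcal V_n=\sqrt n\,\gamma^\top(\bar\Omega_n-\Omega)+o_P(1)=\frac{D_n}{d_n}\,(\gamma_{j_n}-d_n)+o_P(1)=o_P(1).$$

Moreover $\bar\tau_n=\tau+o_P(1)$, by continuity for the first normalization and by (3.1) for the second. Theorem 2.2 now applies to $W_n=\mathcal V_n(\bar\Omega_n)/\bar\tau_n$. $\square$

## Appendix

Lounis (2012) uses the continuity of $\tau(\cdot)$ without proof. The following example, which plays no part in the proofs above, shows that it has to be read as a hypothesis.

Take Gaussian errors and independent i.i.d. covariates $Z=(\nu,y)$. Here $\nu\ge1$ is geometric, and $y$ is independent of $\nu$ with $\mathbf P(y>x)=x^{-4}$ for $x\ge1$. Let $\chi\ge0$ be smooth and compactly supported, with $\chi(0)=1$. Put

$$m=\rho,\qquad\sigma=\chi(\nu\theta)+1/y,\qquad\theta_0=0,\qquad G=y,\qquad S=1 .$$

The ratios appearing in his $(A_3)$ and $(A_4)$ are at most a constant times $\nu^2y$, which has all moments of order less than $4$. So $(A_1)$–$(A_4)$ hold. Yet for every $\theta\ne0$,

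$$\mathbf E\big(G^2(Z)/\sigma^2(\theta,Z)\big)\ge\mathbf P\big(\chi(\nu\theta)=0\big)\,\mathbf Ey^4=\infty .$$

The empirical normalization $\tau_n$ remains consistent in this example, by Proposition 3.1.
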